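\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\rem}[1]{\par\medskip\noindent\emph{Remark #1.}}

\title{The price of marginal information in semiparametric model averaging for conditional quantile prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal model averaging predicts a conditional quantile from one-dimensional fits. We determine, up to constants, its worst-case cost relative to the best additive predictor. The quantile level is fixed, and the response need only have a finite mean. Let $p$ be the number of covariates, and let $\kappa$ bound the ratio of the check risks of the best constant and the best additive predictor. For independent covariates, averaging each marginal quantile over the central levels and adding the results loses a factor of order at most $\min\{p,\log\kappa/\log\log\kappa\}$ for large $\kappa$. No rule based on the marginal conditional distributions does better, even when the conditional quantile is exactly additive. Each further round of marginal fits to the residuals replaces the order $x$ of the optimal factor by $\log x/\log\log x$. Reaching any fixed factor $1+\delta$ takes $\log^*\min(p,\kappa)+O(1)$ rounds. The multi-round upper bounds hold under three weak dependence conditions, given $\kappa$ and the pairwise laws of the covariates. The matching lower bounds apply to procedures whose intermediate fits use a covariate only after detecting it. These are population results. For one round and independent covariates, we also prove a finite sample oracle inequality in which the dimension enters through $\log p$.
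\end{abstract}

\section{Introduction}

A forecaster with many covariates and no credible model can still fit the response on each covariate separately. Model averaging turns such simple fits into one prediction. For parametric candidates, Hansen (2007) chose the weights by a Mallows criterion, Ando and Li (2014) treated high dimensional linear regression, and Lu and Su (2015) treated quantile regression. Li et al. (2015) took the nonparametric regressions $E(Y|X_j)$ as candidates, and Chen et al. (2018) carried this idea to ultra-high dimension. Tu et al. (2018) and De Gooijer and Zerom (2019) combined marginal conditional quantiles, while Guo and Zhang (2022) averaged varying coefficient quantile models. The theory in this literature compares the fitted weights or predictor with the best combination of the same candidates. It leaves open whether that combination predicts well. Tu et al. (2018), our starting point, describe their method as model free on the evidence of simulations, and they propose ultra-high dimension as the next problem. We ask what can be guaranteed, in any dimension, without a model for the response.

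For squared loss and independent covariates the answer is classical. The sum of the centered marginal means, with an intercept, is the best additive predictor (Hoeffding, 1948; H\'ajek, 1968). The check loss behaves like an $L^1$ norm, and this projection is not bounded on $L^1$ uniformly in the dimension, although it is on $L^q$ for $1<q<\infty$ (Bourgain, 1980; Kwapie\'n, 2010). Replacing means by medians does not solve the problem, because the median polish of Tukey (1977) can stop at a fit that is not $L^1$ optimal (Kemperman, 1984). Lee et al. (2010) analyzed backfitting for quantiles in a correctly specified additive model of fixed dimension with smooth densities.

The closest analogues that we know come from learning theory. For halfspaces on the sphere with best error $\epsilon$, averaging marginal correlations gives error $O(\epsilon\sqrt{\log(1/\epsilon)})$ (Kalai et al., 2008), and iterated localization gives $O(\epsilon)$ (Awasthi et al., 2017). Kearns et al. (2025) bounded the number of sequential stages needed to pool separate groups of features under squared loss. In statistics, Fan and Lv (2008) iterated marginal screening to recover covariates that are marginally invisible. To our knowledge, no dimension-free comparison of marginal quantile methods with the best additive predictor is available, and the number of rounds that they need has not been determined.

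Our contributions are the following. (1) For independent covariates, a sum of marginal quantiles averaged over levels has a dimension-free guarantee. It needs no tuning and no fitted weights. (2) The order of this guarantee is optimal among all rules based on marginal conditional distributions. (3) Under weak dependence, we find the optimal order after any number of rounds of residual fitting, within the class of procedures defined in Section 3. The number of rounds needed to come within a factor $1+\delta$ of the best additive risk is an iterated logarithm, up to an additive constant. (4) For one round and independent covariates, the guarantee survives estimation in ultra-high dimension, with only a first moment and no density assumption.

Section 2 defines the predictors, and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

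\section{Model approximation and estimation method}

Let $X=(X_1,\dots,X_p)$ and $E|Y|<\infty$. Each $X_j$ may itself be a vector. Write $E_j=E(\cdot|X_j)$, and let $Q_u$ denote the left-continuous $u$th quantile. Fix $\tau\in(0,1)$ and put $\tau_0=\min(\tau,1-\tau)$. The check loss $\rho(u)=\tau u-uI(u<0)$ satisfies $\tau_0|u|\le\rho(u)\le|u|$. Let $\mathcal A$ be the space of additive functions $f=f_0+\sum_{j=1}^pf_j(X_j)$ with integrable components, and define
\[
R(f)=E\rho(Y-f),\qquad R_0=\min_{a\in\mathbb R}R(a),\qquad R_*=\inf_{f\in\mathcal A}R(f).
\]
If $Q_\tau(Y|X)\in\mathcal A$, then $R_*$ is the smallest risk of any predictor. The ratio $R_0/R_*$ measures the strength of the additive signal. We write $R_0\le\kappa R_*$ with $\kappa\in[1,\infty]$, where $\kappa=\infty$ means no restriction.

Tu et al. (2018) use the approximation
\begin{equation}
w_0+\sum_{j=1}^pw_jQ_{\tau_j}(Y|X_j),
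\end{equation}
with one level $\tau_j$ for each covariate. Example 1 shows that this can lose the whole signal. We therefore average over levels. Let $w(u)=4(1-|4u-2|)_+$ be the triangular density on $[1/4,3/4]$, and set
\begin{equation}
\bar m_j=\int_0^1Q_u(Y|X_j)w(u)\,du,\qquad
\bar m=EY+\sum_{j=1}^p(\bar m_j-E\bar m_j).
\end{equation}
Thus $\bar m_j$ is a smoothly trimmed conditional mean, and every covariate has weight one.

For dependent covariates we must correct for the overlap between marginal fits. An \emph{array} is a family $h=(h_j(X_j))_{j\le p}$ of centered square integrable functions. Put $h_\Sigma=\sum_jh_j$ and $\Gamma h=(E_jh_\Sigma)_{j\le p}$. The operator $\Gamma$ depends only on the pairwise laws of the covariates, and it is the identity under independence. Under the conditions of Section 3 it is invertible, and the least squares additive projection is
\[
\Pi Z=EZ+(\Gamma^{-1}h)_\Sigma,\qquad h_j=E_jZ-EZ.
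\]
This is the population form of smooth backfitting (Mammen et al., 1999).

Let $\psi_M(u)=\max\{-M,\min(u,M)\}$ and $\chi_M(u)=u-\psi_M(u)$. For a residual $r$, put $\mu=Q_\tau(r)$ and $M=2\tau_0^{-2}\kappa^2E\rho(r-\mu)$, and define
\begin{equation}
\mathcal U_\kappa(r)=\mu+\Pi\psi_M(r-\mu)+\sum_{j=1}^p\chi_M\{Q_\tau(r|X_j)-\mu\}.
\end{equation}
Set $\mathcal U_\infty(r)=\Pi r$, using the extension of $\Pi$ to $L^1$ given in the Appendix. Since $E_j\psi_M(r-\mu)=\int_0^1\psi_M\{Q_u(r|X_j)-\mu\}du$, the update involves $r$ only through its marginal quantiles.

For $x\ge1$, let $\ell(x)\ge1$ solve $\ell^{\ell}=x$, and put $\ell(\infty)=\infty$. Then $\ell(x)\sim\log x/\log\log x$ as $x\to\infty$. Define
\[
\Lambda_1=\min\{p,\ell(\kappa)\},\qquad \Lambda_{t+1}=\ell(\Lambda_t).
\]
With a large constant $D$, our iteration starts from $f^{(0)}=0$ and takes
\begin{equation}
f^{(t+1)}=f^{(t)}+\mathcal U_{\kappa_t}(Y-f^{(t)}),\qquad
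\kappa_0=\kappa,\quad \kappa_t=D\Lambda_t\quad(t\ge1).
\end{equation}

To bring the risk ratio close to one, we follow $T$ rounds of (4) by \emph{finishing rounds} with a small parameter $\eta>0$. If $R(f^{(T)})=0$, we stop. Otherwise we choose the unit of $Y$ so that $R(f^{(T)})=1$. Given the current residual $r$, compute
\[
m_j=Q_\tau(r|X_j),\qquad s_j=m_jI(|m_j|>1/\eta),\qquad
G=\sum_jE\{\rho(r)-\rho(r-s_j)\}.
\]
Then add to the predictor
\begin{equation}
\sum_js_j\quad\text{if }G\ge D\eta,\qquad\text{and}\qquad
\eta\,\Pi\{\tau-\tfrac12+\psi_{1/2}(r/\eta)\}\quad\text{otherwise}.
\end{equation}
The second choice is a gradient step for a smoothed check loss.

Finally, we give a sample version of (2) based on $2n$ independent observations. Divide the range of each $X_j$ into fixed cells, each of probability at least $1/K$. For $\alpha\in(0,1)$, put $\gamma=\{K\log(7pK/\alpha)/n\}^{1/2}$. From the first $n$ observations, compute the empirical quantiles $\hat Q_{j,u}(x)$ of $Y$ in cell $x$ of covariate $j$, and form the interval
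\[
\hat I_j(x)=\Big[\int\hat Q_{j,u-\gamma}(x)w(u)\,du,\ \int\hat Q_{j,u+\gamma}(x)w(u)\,du\Big].
\]
Use $\mathbb R$ for an empty cell. Define $\hat I_0$ in the same way from all $n$ responses. Let $\hat d_j(x)$ be the point of the interval $\hat I_j(x)-\hat I_0$ nearest to zero. The estimator is
\begin{equation}
\hat m=\hat w_0+\sum_{j=1}^p\hat d_j(X_j),
\end{equation}
where $\hat w_0$ is a sample median of $Y-\sum_j\hat d_j(X_j)$ over the other $n$ observations.

\section{The theoretical results}

Our conditions concern the covariates only. They involve one constant $B\ge1$.

\medskip
\noindent(C1) Every array satisfies $B^{-1}\sum_jEh_j^2\le Eh_\Sigma^2\le B\sum_jEh_j^2$.

\medskip
\noindent(C2) For every $j$ and every nonnegative function $Z$ of $(X_k)_{k\ne j}$, we have $E_jZ\le B\,EZ$.

\medskip
\noindent(C3) Every array with $|h_j|\le1/B$ for all $j$ satisfies $E\exp(h_\Sigma)\le B\exp(B\sum_jEh_j^2)$.

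\medskip
Condition (C1) is the usual bound on concurvity. Condition (C2) bounds the conditional density of one covariate given the others, relative to its marginal law. Condition (C3) is a Bernstein inequality. All three hold with $B=1$ under independence, and Example 2 gives dependent designs.

The positive constants $c,C,D$ depend only on $\tau$ and $B$. In particular, they do not depend on $p$, $\kappa$ or $T$. We write $\log^*x$ for the number of times that the logarithm must be applied to $x$ to obtain a value at most one.

\head{Theorem 1.} If $X_1,\dots,X_p$ are independent and $R_0\le\kappa R_*$, then the predictor (2) satisfies
\[
R(\bar m)\le C\min\{p,\ell(\kappa)\}\,R_*.
\]

\rem{1} This is an $L^1$ substitute for the H\'ajek projection. It assumes no additive model, smoothness, sparsity or density. The predictor depends on neither $\kappa$ nor $\tau$, so it cannot in general have a ratio close to one. Part (ii) of the next theorem achieves such a ratio.

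\head{Theorem 2.} There are constants $c,C,D$ such that the following hold whenever (C1)--(C3) are satisfied and $R_0\le\kappa R_*$.

(i) For every $T\ge1$, the iteration (4) gives $R(f^{(T)})\le D\Lambda_TR_*$.

(ii) Let $0<\delta\le1$, $T=\log^*\min(p,\kappa)+1$ and $\eta=c\delta$. After $T$ rounds of (4) and $\lceil C\delta^{-5}\rceil$ finishing rounds, the risk is at most $(1+\delta)R_*$.

\rem{2} The choice $\kappa=\infty$ is always allowed. It gives factors of order $p,\ell(p),\ell(\ell(p)),\dots$, whatever the strength of the signal.

\medskip
For the lower bound we take independent covariates and define
\[
S_0=\emptyset,\qquad S_t=S_{t-1}\cup\{j:X_j\text{ is not independent of }(Y,X_{S_{t-1}})\}.
\]
These are the covariates found by $t$ rounds of ideal conditional screening, which detects every departure from independence.

\head{Theorem 3.} For all $p\ge1$, $\kappa\in[1,\infty]$ and $T\ge1$, there are two laws $P,P'$ of $(X,Y)$, with $X$ uniform on $[0,1]^p$, that have the following properties.

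(i) Under both laws $Q_\tau(Y|X)$ is additive. They have the same $R_0$ and the same $R_*>0$, and $R_0\le\kappa R_*$.

(ii) They have the same sets $S_0,\dots,S_T$, and the same law of $(Y,X_{S_{t-1}},X_j)$ for all $t\le T$ and $j\le p$.

(iii) Every predictor $g(X)$ satisfies $\max\{R_P(g),R_{P'}(g)\}\ge c\Lambda_TR_*$.

(iv) Every predictor $g(X_{S_T})$ satisfies $R_P(g)\ge c\Lambda_TR_*$.

\rem{3} For $T=1$, parts (ii) and (iii) show that no rule based on the marginal conditional distributions improves the order in Theorem 1. Part (iv) also covers (1) with levels and weights chosen from the full joint law, and every nonlinear combination of marginal fits. For general $T$, it covers any prediction method applied after $T$ rounds of population screening.

\rem{4} The construction hides $k$ indicators, each of probability $1/k$. Their effect on all marginal laws is cancelled by moving mass on the event that all $k$ equal one. One move is counted by all $k$ marginals, so it costs only about $1/k$ of the hidden signal. The event has probability $k^{-k}$, so the visible signal is taken larger by a factor $k^{O(k)}$. This explains $\ell$, and nesting the construction explains its iterates. The response is discrete. Adding independent standard normal noise gives smooth conditional densities and preserves every assertion except exact additivity of the conditional quantile.

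\medskip
A \emph{$T$-round marginal procedure} knows the law of $X$ and starts from $f^{(0)}=0$. In round $t$ it receives the $p$ bivariate laws of $(Y-f^{(t-1)},X_j)$. From everything received so far it returns a predictor $f^{(t)}$, which need not be additive. We impose one rule, which is void for $T=1$. When the covariates are independent, an intermediate predictor $f^{(t)}$, $t<T$, may not involve a covariate that has been independent of every residual received so far. Without such a rule, one could subtract a function that encodes $X$ and read the joint law from a single residual. The updates (4) and (5) obey the rule.

\head{Corollary 1.} Let $\mathcal P$ be the class of laws with $p$ covariates that satisfy (C1)--(C3), $R_*>0$ and $R_0\le\kappa R_*$. With the infimum over $T$-round marginal procedures,
\[
c\Lambda_T\le\inf\,\sup_{\mathcal P}\frac{R(f^{(T)})}{R_*}\le C\Lambda_T\qquad(T\ge1).
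\]
For $0<\delta\le1$, the least number $T_\delta$ of rounds that guarantees a ratio at most $1+\delta$ on $\mathcal P$ satisfies
\[
\log^*\min(p,\kappa)-C\le T_\delta\le\log^*\min(p,\kappa)+C\delta^{-5}.
\]

\head{Theorem 4.} Suppose that $X_1,\dots,X_p$ are independent and $\gamma\le1/16$. With probability at least $1-\alpha$, the estimator (6) satisfies
\[
R(\hat m)\le C\,\ell\Big(\frac{R_0}{R(f)}\Big)R(f)+CR_0\sqrt{\frac{sK\log(7pK/\alpha)}{n}}
\]
simultaneously for all $s$ and all additive $f$ that involve $s$ covariates, have components constant on the cells, and satisfy $0<R(f)\le R_0$.

\rem{5} The estimator does not use $s$. The last term is $o(R_0)$ when $sK\log(7pK/\alpha)=o(n)$. Irrelevant covariates, whose marginal quantiles may be constant, are allowed in any number subject to this condition.

\section{Illustrative examples}

Both examples are exact calculations; we report no simulations.

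\head{Example 1.} We show that one level per covariate is not enough. Fix any levels $\tau_1,\tau_2\in(0,1)$. Let $X_1,X_2\in\{0,1\}$ be independent, with $P(X_1=0)=\tau_2$ and $P(X_2=0)=\tau_1$. Using an independent coin, let $Y=1$ with probability $\epsilon\in(0,\tau_0)$, and let $Y=X_1+X_2$ otherwise. Then $Q_\tau(Y|X)=X_1+X_2$ and $R_*\le\epsilon$, while $R_0$ stays bounded away from zero as $\epsilon\to0$.

For either value of $X_j$, we have $P(Y<1|X_j)<\tau_j<P(Y\le1|X_j)$. Hence $Q_{\tau_j}(Y|X_j)=1$, and every predictor (1) is constant. With optimal weights it loses the full factor $R_0/R_*$, which tends to infinity. The predictor (2) loses a bounded factor by Theorem 1. The same mechanism underlies the known failures of median polish.

\head{Example 2.} If $X$ has a density between $1/b$ and $b$ with respect to the product of its marginals, comparison with that product gives (C1)--(C3) with $B=b^2$.

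The conditions also hold, uniformly in $p$, for a stationary Markov chain whose transition density relative to the stationary law lies between $1/b$ and $b$. The conditional density of $X_j$ given the others is at most $b^3$, which gives (C2). The transition operator contracts centered functions by $1-1/b$, both in $L^2$ and in $L^\infty$. For an array $h$, put $u_j=E_j\sum_{k\ge j}h_k$ and $u_{p+1}=0$, so that $h_j=u_j-E_ju_{j+1}$. Then
\[
\tfrac14\sum_jEh_j^2\le\sum_jEu_j^2\le b^2\sum_jEh_j^2,\qquad
\|u_j\|_\infty\le b\max_k\|h_k\|_\infty.
\]
With $E_0=E$, the sum $h_\Sigma=\sum_j(u_j-E_{j-1}u_j)$ is a martingale. Its $j$th increment has variance between $Eu_j^2/b$ and $Eu_j^2$, and conditional variance at most $bEu_j^2$. This gives (C1), and $e^x\le1+x+x^2$ for $|x|\le1$ gives (C3). We may take $B=4b^3$.

\section{Conclusion}

With independent covariates, marginal quantiles support a model-free guarantee once they are averaged over levels. The remaining loss, of order $\min\{p,\ell(\kappa)\}$, reflects information that the marginals do not contain, so no choice of weights removes it. Refitting the residuals removes it in an iterated logarithmic number of rounds, also under (C1)--(C3).

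Several questions remain. Our finite sample result covers only one round and independent covariates. The conditions exclude correlated Gaussian covariates, which violate (C2), and they do not hold uniformly in $p$ for designs with a strong common factor. The constants deteriorate as $\tau$ approaches zero or one, and we do not claim that the power $\delta^{-5}$ is optimal.

\section*{Appendix}

Constants may change from line to line. Conditions (C1)--(C3) are assumed in the lemmas. The function $\ell$ is increasing and satisfies $\ell(x)\le x$. Also $\ell(xy)\le\ell(x)+\ell(y)$, because $(a+b)^{a+b}\ge a^ab^b$. We write
\[
\|Z\|_\circ=\|Z-EZ\|_1,\qquad
[h]=\max\Big\{\max_j\|h_j\|_\infty,\ \Big(\sum_jEh_j^2\Big)^{1/2}\Big\}.
\]
For $h_j=E_jZ-EZ$ we have $\sum_jEh_j^2=\Cov(Z,h_\Sigma)$. Thus (C1) and the Cauchy--Schwarz inequality give
\begin{equation}
\sum_j\Var(E_jZ)\le B\Var(Z).\tag{A.1}
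\end{equation}

Under independence, Lemma 1 follows from the inequality of Bennett (1962), and the first assertion of Lemma 4 is a case of the results of Johnson and Schechtman (1989). The same Poisson tails produce the order $q/\log q$ in Rosenthal's inequality (Johnson et al., 1985). We prove the dependent versions that we need.

\head{Lemma 1.} If $[h]\le1$ and $z\ge1$, then $\|(|h_\Sigma|-Cz)_+\|_2\le Cz^{-z}$.

\head{Proof of Lemma 1.} For $\theta\ge1$, let $A_j=\{|h_j|>1/(4B\theta)\}$, $h_j''=h_jI(A_j)$ and $h_j'=h_j-h_j''$. Then
\[
\sum_jP(A_j)\le16B^2\theta^2,\qquad \sum_j|Eh_j'|=\sum_j|Eh_j''|\le4B\theta.
\]
Applying (C3) to $2\theta(h_j'-Eh_j')$ gives $E\exp(2\theta\sum_jh_j')\le B\exp(12B\theta^2)$. Repeated use of (C2) gives $P(\bigcap_{j\in J}A_j)\le\prod_{j\in J}BP(A_j)$ for every $J$. Hence
\[
E\exp\Big(2\theta\sum_jh_j''\Big)\le E\prod_j\{1+e^{2\theta}I(A_j)\}\le\exp(16B^3\theta^2e^{2\theta}).
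\]
The Cauchy--Schwarz inequality, applied for both $h$ and $-h$, yields $Ee^{\theta|h_\Sigma|}\le\exp(C_1e^{3\theta})$. Take $\theta=1+(\log z)/3$ and $\lambda=(C_1e^3+6)z$. Since $x_+^2\le2e^{\theta x}$,
\[
E(|h_\Sigma|-\lambda)_+^2\le2\exp(C_1e^3z-\theta\lambda)\le2z^{-2z}.\qquad\square
\]

\head{Lemma 2.} Let $0<a\le1/2$, $Z\in L^1$, $t_0=2\|Z\|_1/a$ and $q_j=\sup_{a\le u\le1-a}|Q_u(Z|X_j)|$. Then
\[
\sum_jP(q_j>t)\le4Ba^{-2}P(|Z|>t)\quad(t\ge t_0),\qquad
\sum_jE(q_j-t_0)_+\le4Ba^{-2}\|Z\|_1.
\]

\head{Proof of Lemma 2.} If $q_j>t$, then $P(|Z|>t|X_j)\ge a$. For $t\ge t_0$, this conditional probability has mean at most $a/2$. Chebyshev's inequality and (A.1), applied to $I(|Z|>t)$, give the first bound. Integration over $t$ gives the second. $\square$

\head{Lemma 3.} The operator $\Gamma$ is invertible, and $[\Gamma^{-1}h]\le C[h]$. For $Z\in L^2$ and $z\ge1$,
\[
\|\Pi Z\|_1\le C(z\|Z\|_1+z^{-z}\|Z\|_2),\qquad \|\Pi Z\|_1\le Cp\|Z\|_1.
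\]

\head{Proof of Lemma 3.} On the Hilbert space of arrays, $\langle\Gamma g,h\rangle=Eg_\Sigma h_\Sigma$. Thus $\Gamma$ is self-adjoint, with spectrum in $[1/B,B]$. For $g=\Gamma^{-1}h$, we get $\sum_jEg_j^2\le B^2[h]^2$. By (C2) and (C1),
\[
|g_j-h_j|=\Big|E_j\sum_{k\ne j}g_k\Big|\le B\Big\|\sum_{k\ne j}g_k\Big\|_1\le C[h].
\]
This proves the first assertion. If $|H|\le1$, it follows from (A.1) that $\Pi H=EH+g_\Sigma$ with $[g]\le C$. Hence $|\Pi H|\le Cp$, and Lemma 1 gives $\|(|\Pi H|-Cz)_+\|_2\le Cz^{-z}$. Now take $H=\operatorname{sgn}(\Pi Z)$ and use $\|\Pi Z\|_1=E(Z\,\Pi H)$. $\square$

\head{Lemma 4.} Let $f\in\mathcal A$ and $\|f\|_1\le4/\tau_0$. After shifting its components by constants,
\begin{equation}
\sum_jE\min(f_j^2,|f_j|)\le C,\qquad \max_j\|f-f_j\|_1\le C.\tag{A.2}
\end{equation}
For $L\ge1$, put $I_j=I(|f_j|>L)$ and $f^\flat=f-\sum_jf_jI_j$. Then
\begin{gather}
\sum_jE|f_j|I_j\le C,\qquad \sum_jEI_j\le C/L,\qquad E(f^\flat)^2\le CL,\tag{A.3}\\
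\sum_jE\Big[I_j\Big\{|f-f_j|+\sum_{k\ne j}|f_k|I_k\Big\}\Big]\le C/L.\tag{A.4}
\end{gather}

\head{Proof of Lemma 4.} We first show that an array with $[h]\le1$ consists of the centered conditional means of a bounded variable. Let $g=\Gamma^{-1}h$ and $r=\chi_A(g_\Sigma)$. By Lemmas 1 and 3, $\|r\|_2\to0$ as $A\to\infty$, at a rate depending only on $B$. The same holds for $\max_j\|E_jr\|_\infty$, because (C2) gives
\[
|E_jr|\le B\,E(|g_\Sigma-g_j|-A+C)_+.
\]
By (A.1), we can therefore fix a constant $A\ge1$ such that $h'=(E_jr-Er)_j$ has $[h']\le1/2$. The variable $\psi_A(g_\Sigma)$ is bounded by $A$ and has centered conditional means $h-h'$. Repeat this step for $h'$ after rescaling, and sum the resulting geometric series. We obtain $H$ with $|H|\le2A$ and $E_jH-EH=h_j$. Since $\sum_jEf_jh_j=Ef(H-EH)$, homogeneity gives
\[
\sum_jEf_jh_j\le4A\|f\|_1[h]\le a[h],\qquad a=16A/\tau_0,
\]
for every bounded array.

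By continuity, we can shift $f_j$ so that $E\psi_a(f_j)=0$. Take $h_j=\psi_a(f_j)/a$ and put $V=\sum_jE\min(f_j^2/a^2,|f_j|/a)$. Then $\sum_jEf_jh_j=aV$ and $[h]\le\max(1,\sqrt V)$. Hence $V\le1$. This proves the first part of (A.2), which implies $\|f_j\|_1\le C$ and so the second part.

The first two bounds in (A.3) follow at once. They give $|Ef^\flat|\le C$, while (C1) gives $\Var(f^\flat)\le B\sum_jEf_j^2(1-I_j)\le CL$. The expression in braces in (A.4) does not involve $X_j$ and has mean at most $C$. Thus (C2) proves (A.4). $\square$

\medskip
By scaling, Lemma 4 gives $\|f_j\|_\circ\le C\|f\|_1$, so $\mathcal A$ is closed in $L^1$. By Lemma 3, $\Pi$ extends to a projection of $L^1$ onto $\mathcal A$, of norm at most $Cp$. The extension still depends only on $(E_jZ)_j$, because $E(H\,\Pi Z)=E(Z\,\Pi H)$ for bounded $H$, and $\Pi H$ has bounded components.

\head{Proof of Theorem 1.} Fix $f\in\mathcal A$. Put $\epsilon=\|Y-f\|_1$ and $\sigma=\min_a\|Y-a\|_1$. We show that, for all $z\ge1$,
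\begin{equation}
\Big\|\sum_j(\bar m_j-f_j)\Big\|_\circ\le\min\{8p\epsilon,\ C(z\epsilon+z^{-z}\sigma)\}.\tag{A.5}
\end{equation}
For $y\in\mathbb R$, define
\begin{gather*}
a_j=P(Y\le y|X_j),\qquad b_j=P(f\le y|X_j),\qquad \Delta=I(Y\le y)-I(f\le y),\\
e(y)=E|\Delta|,\qquad \pi(y)=\min\{P(Y\le y),P(Y>y)\}+e(y).
\end{gather*}
Then $\int e(y)dy=\epsilon$ and $\int\pi(y)dy=\sigma+\epsilon$.

Let $W(u)=\int_0^uw$ and $\phi_j=W(a_j)-W(b_j)$. For a distribution function $F$, the number $\int F^{-1}(u)w(u)du$ is the mean of the distribution $W\circ F$. By independence, $Q_u(f|X_j)=f_j+Q_u(f-f_j)$. Consequently $\bar m_j-f_j$ equals $-\int\phi_jdy$ plus a constant, and
\begin{equation}
\Big\|\sum_j(\bar m_j-f_j)\Big\|_\circ\le\int\Big\|\sum_j\phi_j\Big\|_\circ dy.\tag{A.6}
\end{equation}
We have $\phi_j=\omega_jE_j\Delta$, where
\[
\omega_j=\int_0^1w\{b_j+v(a_j-b_j)\}dv\in[0,4].
\]
Thus $E|\phi_j|\le4e(y)$, which gives the bound $8p\epsilon$.

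For the other bound, fix $y$. Let $H$ be the sign of $\sum_j(\phi_j-E\phi_j)$, and put $h_j=E_jH-EH$ and $Z=\sum_jh_j\omega_j$. Then $|h_j|\le2$, $\sum_jEh_j^2\le1$ by (A.1), and
\begin{equation}
\Big\|\sum_j\phi_j\Big\|_\circ=\sum_jEh_j\phi_j=E(\Delta Z).\tag{A.7}
\end{equation}
We claim that
\begin{equation}
E(|Z|-Cz)_+\le C\pi(y)z^{-z}.\tag{A.8}
\end{equation}

Suppose first that $\pi(y)>1/128$. Since $w$ is $16$-Lipschitz, $\omega_j$ is a Lipschitz function of $(a_j,b_j)$. Hence (A.1) gives
\[
\sum_j\Var(\omega_j)\le C\sum_j\{\Var(a_j)+\Var(b_j)\}\le C.
\]
It follows that $|EZ|=|\sum_j\Cov(h_j,\omega_j)|\le C$. The centered summands of $Z$ form an array with $[\,\cdot\,]\le16$, so Lemma 1 proves (A.8).

Now let $\pi(y)\le1/128$. The means of $a_j$ and $b_j$ are both within $\pi(y)$ of the same endpoint of $[0,1]$. Since $w$ vanishes outside $[1/4,3/4]$, the event $\omega_j\ne0$ forces $a_j$ or $b_j$ to differ from its mean by at least $1/8$. Chebyshev's inequality and (A.1) give
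\[
\lambda:=\sum_jP(\omega_j\ne0)\le128\pi(y)\le1.
\]
Let $N=\sum_jI(\omega_j\ne0)$. By independence, $P(N\ge i)\le\lambda^i/i!\le\lambda/i!$ for $i\ge1$. With $i_0=\lceil3z\rceil$, we get
\[
E(N-i_0)_+\le\lambda\sum_{i>i_0}1/i!\le\lambda/i_0!\le\lambda z^{-z}.
\]
Since $|Z|\le8N$, this proves (A.8) in the second case.

As $|\Delta|\le1$, (A.7) and (A.8) bound the integrand in (A.6) by $C\{ze(y)+z^{-z}\pi(y)\}$. Integration proves (A.5). Finally, $E\bar m=EY$, so $\|Y-\bar m\|_1$ is at most $2\epsilon$ plus the left side of (A.5). Use $\epsilon\le R(f)/\tau_0$ and $\sigma\le R_0/\tau_0$, let $R(f)\downarrow R_*$, and take $z=\ell(\kappa)$ if $\kappa<\infty$. $\square$

\head{Proof of Theorem 2.} (i) We first prove the one-round bound
\begin{equation}
R\{\mathcal U_\kappa(Y)\}\le C_0\min\{p,\ell(\kappa)\}R_*.\tag{A.9}
\end{equation}
For $\kappa=\infty$, it follows from $\Pi Y-f=\Pi(Y-f)$ for $f\in\mathcal A$. The case $R_0=0$ is trivial. Otherwise, shift and scale so that $\mu=0$ and $R_0=1$. Then $1/\kappa\le R_*\le1$ and $M=2\kappa^2/\tau_0^2$. Choose $f\in\mathcal A$ with $R(f)\le2R_*$, and put $e=Y-f$. We have $\|e\|_1\le CR_*$ and $\|f\|_1\le3/\tau_0$. Apply Lemma 4 with $L=\kappa\le M$.

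Truncation nearly preserves additivity, in the sense that
\begin{equation}
\Big\|\chi_M(f)-\sum_j\chi_M(f_j)\Big\|_1\le C/\kappa.\tag{A.10}
\end{equation}
Indeed, on $\{I_j=1\}$ the absolute difference is at most the expression in braces in (A.4). These events contribute at most $C/L$. If all $I_j$ vanish, it equals $|\chi_M(f^\flat)|\le(f^\flat)^2/M$, which contributes at most $CL/M$.

Let $f^M=f-\sum_j\chi_M(f_j)=f_0+\sum_j\psi_M(f_j)$ and $Z=\psi_M(Y)-f^M$. By (A.10), $\|Z\|_1\le\|e\|_1+C/\kappa\le CR_*$. By (A.2) and (C1), $|Ef^M|\le C$ and $\Var(f^M)\le CM$. Thus $\|Z\|_2\le C\kappa^2$. Lemma 3, with $z=\ell(\kappa^3)\le3\ell(\kappa)$, gives
\begin{equation}
\|\Pi\psi_M(Y)-f^M\|_1=\|\Pi Z\|_1\le C\min\{p,\ell(\kappa)\}R_*.\tag{A.11}
\end{equation}

Next let $m_j=Q_\tau(Y|X_j)$. By (A.2) and (C2), there is a constant $C_2$ with $P(|f-f_j|>C_2|X_j)\le\tau_0/2$. Since $m_j-f_j=Q_\tau(e+f-f_j|X_j)$, we obtain
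\[
Q_{\tau-\tau_0/2}(e|X_j)-C_2\le m_j-f_j\le Q_{\tau+\tau_0/2}(e|X_j)+C_2.
\]
Lemma 2, applied to $e$ with $a=\tau_0/2$, shows that $|m_j-f_j|\le C+v_j$, where $v_j\ge0$ and $\sum_jEv_j\le CR_*$. Hence
\[
|\chi_M(m_j)-\chi_M(f_j)|\le v_j+C\{I(|m_j|>M)+I(|f_j|>M)\}.
\]
Because $M\ge2\|Y\|_1/\tau_0$, Lemma 2 applied to $Y$ with $a=\tau_0$ gives $\sum_jP(|m_j|>M)\le C/M$. By (A.2), the same bound holds for the $f_j$. Therefore $\sum_j\|\chi_M(m_j)-\chi_M(f_j)\|_1\le CR_*$. Together with (A.11), this bounds $\|\mathcal U_\kappa(Y)-f\|_1$ and proves (A.9).

Take $D$ so large that $D\ge C_0\{1+\ell(D)\}$. The assertion for $T=1$ follows from (A.9). Suppose that it holds for $t$. The residual $Y-f^{(t)}$ has the same best additive risk $R_*$, and its best constant risk is at most $D\Lambda_tR_*$. Applying (A.9) to it gives
\[
R(f^{(t+1)})\le C_0\ell(D\Lambda_t)R_*\le C_0\{\ell(D)+\Lambda_{t+1}\}R_*\le D\Lambda_{t+1}R_*.
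\]

(ii) We have $\Lambda_1\le\min(p,\kappa)$ and $\ell(x)\le\max(3,\log x)$. Thus $\Lambda_T\le3$ for the stated $T$. In the units of (5), this gives $1/(3D)\le R_*\le1$. Assume $\eta\le\tau_0^2/4$, and define
\[
\rho^\eta(u)=\frac1\eta\int_{-\eta/2}^{\eta/2}\rho(u+v)dv,\qquad J(r)=E\rho^\eta(r).
\]
The function $\rho^\eta$ is convex and satisfies $\rho\le\rho^\eta\le\rho+\eta$. Its derivative, $\tau-\frac12+\psi_{1/2}(u/\eta)$, is $1/\eta$-Lipschitz. Let $\xi$ be this derivative evaluated at $r$. Initially $J(r)\le2$. We show that every finishing round starting from $J(r)\le2$ keeps or lowers $J$, so that $\|r\|_1\le2/\tau_0$ throughout.

For integrable $u_j=u_j(X_j)$ and $u=\sum_ju_j$, we have
\begin{equation}
\Big|E\{\rho(r)-\rho(r-u)\}-\sum_jE\{\rho(r)-\rho(r-u_j)\}\Big|
\le2B\sum_jE|u_j|\sum_kP(u_k\ne0).\tag{A.12}
\end{equation}
Indeed, the integrands agree when at most one $u_j$ is nonzero. In all cases they differ by at most $2\sum_{j\ne k}|u_j|I(u_k\ne0)$, to which we apply (C2).

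Lemma 2 gives $\sum_jP(s_j\ne0)\le C\eta$ and $\sum_jE|s_j|\le C$. By (A.12), the first update in (5) lowers $J$ by at least $G-C_3\eta$, where $C_3$ does not depend on $D$. We fix $D$ so that also $D\ge C_3+1$. This update then lowers $J$ by at least $\eta$ whenever it is used. By the Lipschitz bound on the derivative, the second update lowers $J$ by at least $\eta\|\Pi\xi\|_2^2/2$.

It remains to bound $\|\Pi\xi\|_2$ from below when $G<D\eta$. Choose $f\in\mathcal A$ with $E\rho(r-f)\le R_*+\eta$. Then $\|f\|_1\le4/\tau_0$. Apply Lemma 4 with $L=\eta^{-2}$, and put $u_j=f_jI_j$, so that $f=f^\flat+u$. Since $m_j$ minimizes the conditional check loss,
\[
E_j\{\rho(r)-\rho(r-u_j)\}\le I_jE_j\{\rho(r)-\rho(r-m_j)\}\le E_j\{\rho(r)-\rho(r-s_j)\}+I_j/\eta.
\]
Summing, and using (A.3) and (A.12), gives $E\rho(r)-E\rho(r-u)\le G+C\eta\le C\eta$.

The variable $\rho(r-f)-\rho(r-f^\flat)-\rho(r-u)+\rho(r)$ has absolute value at most $2|f^\flat|\sum_jI_j$. By (A.4), the mean of this bound is at most $C\eta^2$. Convexity and (A.3) now give
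\[
J(r)-R_*\le J(r)-J(r-f^\flat)+C_4\eta\le E\xi f^\flat+C_4\eta\le C\eta^{-1}\|\Pi\xi\|_2+C_4\eta.
\]
While $J(r)>R_*+2C_4\eta$, each round therefore lowers $J$ by at least $c\eta^5$. After $\lceil C\eta^{-5}\rceil$ rounds, the risk is at most $R_*+2C_4\eta\le(1+6C_4D\eta)R_*$. Take $\eta=c\delta$. $\square$

\head{Proof of Theorem 3.} Let $k$ be the largest even integer with $10k<\Lambda_T$. If $k$ is below a constant depending on $\tau$, take $P=P'$ with a nondegenerate $Y$ independent of $X$, and choose $c$ small. We may thus assume that $k$ is large. The constants $C$ in this proof are absolute.

\emph{The layers.} Put $k_T=k$ and $k_{t-1}=k_t^{5k_t}$. Layer $0$ consists of one covariate, and layer $t$ consists of $k_t$ covariates for $1\le t\le T$. We have $\ell(k_{t-1}^2)\le10k_t\le k_t^2$. Applying $\ell$ to $k_0^2$ a total of $T$ times therefore gives at most $10k<\Lambda_T$, so $k_0^2<\kappa$. If $T\ge2$, the same argument gives $k_1^2<p$. If $T=1$, then $10k<p$. Hence there are enough covariates, and the remaining ones are unused.

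Put $q_T=1/k$ and $\beta_T=k$. For $t<T$, put $q_t=1/2$ and $\beta_t=2^{t-T}$, and note that $1/\beta_t\le k_{t+1}$. For $t\ge1$, let $N_t$ count the covariates in layer $t$ with $X_j\le q_t$. Let $N_0$ be a function of the covariate in layer $0$ with the binomial law of parameters $(k_0,1/2)$. Define
\[
\bar N_t=N_t-k_tq_t\in\mathbb Z,\qquad f=\sum_{t=0}^T\beta_t\bar N_t\in\mathcal A.
\]
Let $H_0,\dots,H_T$ be independent events, independent of $X$, with $P(H_t)=1/k_t$. Put $A_t=H_t\cap\{N_t=k_t\}$, so that $P(A_t)\ge k_t^{-k_t-1}$.

We construct $Z_T,\dots,Z_0$ in turn. Each $Z_t$ is a function of $(N_s,I(H_s))_{s\ge t}$ and of auxiliary randomization. It takes values in $\beta_t\mathbb Z$, vanishes on $A_t$, and satisfies
\begin{equation}
E\exp\{|Z_t|/(2k_t^2)\}\le C,\qquad E|\bar N_tZ_t|\le C2^{t-T}k_t.\tag{A.13}
\end{equation}
Start with $Z_T=k\bar N_TI(A_T^c)$. Then (A.13) holds because $|Z_T|\le k^2$ and $\Var(N_T)\le1$. Also $E|Z_T-\beta_T\bar N_T|\le k^2P(A_T)\le1$.

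\emph{A slowly varying distribution.} Suppose that $Z_{t+1}$ is given, and write $m=k_t$ and $\beta=\beta_t$. Let $V=\bar N_t$ outside $H_t$. On $H_t$, draw $V$ afresh from the law $\nu(x)\propto e^{-|x|/m}$ on $\mathbb Z$. Conditionally on $A_t^c$, its probability function is
\[
g=(1-\epsilon)b+\epsilon\nu,\qquad 1/(2m)\le\epsilon\le1/m,
\]
where $b$ is the probability function of $\bar N_t$. We claim that
\begin{equation}
|\log g(x)-\log g(x')|\le\lambda|x-x'|,\qquad \lambda=Cm^{-1/4}.\tag{A.14}
\end{equation}
For $|x|\le m^{3/4}$, we have $b(x+1)/b(x)=(m/2-x)/(m/2+x+1)=1+O(m^{-1/4})$. For $m^{3/4}<|x|\le m$, the binomial tail bound $b(x)\le e^{-2x^2/m}$ gives $b(x),b(x+1)\le e^{-\sqrt m}$, while $g(x)\ge\epsilon\nu(x)\ge cm^{-2}$. For $|x|>m$, both binomial terms vanish. Finally, $|\nu(x+1)-\nu(x)|\le2\nu(x)/m$. Thus $|g(x+1)-g(x)|\le Cm^{-1/4}g(x)$ for all $x$, which proves (A.14).

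\emph{Cancelling the marginal effect.} Let $U=Z_{t+1}/\beta\in\mathbb Z$. By (A.13), the bound $1/\beta\le k_{t+1}$ and convexity of the exponential,
\[
\theta:=E(e^{\lambda|U|}-1)\le C\lambda k_{t+1}^3\le Ck_{t+1}^{3-5k_{t+1}/4}\le P(A_{t+1})
\]
for large $k$. Let $d=k_{t+1}(1-q_{t+1})$. Then $|\bar N_{t+1}|\le d$, with $\bar N_{t+1}=d$ on $A_{t+1}$. Define
\[
\mu(x)=d^{-1}E[\bar N_{t+1}\{g(x-U)-g(x)\}].
\]
This function sums to zero, and $|\mu|\le\theta g$ by (A.14). Hence $g'=g-\mu/P(A_{t+1})$ is a probability function.

On $A_t^c$, use fresh randomization to couple $V$ monotonically with a variable $V'$ of law $g'$. The mean distance in this coupling is the $\ell^1$ distance between the distribution functions. Shifting a distribution function by $u$ moves it by $|u|$ in that distance. Therefore
\begin{equation}
P(A_{t+1})E(|V-V'|\mid A_t^c)=\sum_x\Big|\sum_{y\le x}\mu(y)\Big|\le d^{-1}E|\bar N_{t+1}U|.\tag{A.15}
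\end{equation}
Now set
\[
Z_t=\begin{cases}
0&\text{on }A_t,\\
\beta(V+U)&\text{on }A_t^c\cap A_{t+1}^c,\\
\beta V'&\text{on }A_t^c\cap A_{t+1}.
\end{cases}
\]
The event $A_t$ and the variables $V,V'$ are independent of $(U,N_{t+1},I(A_{t+1}))$. Since $U=0$ on $A_{t+1}$,
\[
E\{\bar N_{t+1}I(Z_t=\beta x)\mid A_t^c\}=E\{\bar N_{t+1}g(x-U)\}-d\mu(x)=g(x)E\bar N_{t+1}=0.
\]
Also $E(\bar N_{t+1}|A_t)=0$. Thus $E\{\bar N_{t+1}|Z_t,I(A_t)\}=0$. The pair $(Z_t,I(A_t))$ involves layer $t+1$ only through $N_{t+1}$. By symmetry, each indicator $I(X_j\le q_{t+1})$ in that layer has conditional mean $q_{t+1}$ given the pair. Since $X_j$ enters only through this indicator,
\begin{equation}
X_j\text{ is independent of }(Z_t,I(A_t))\quad\text{for each $j$ in layer }t+1.\tag{A.16}
\end{equation}

\emph{The cost of the cancellation.} Given $A_t^c$, the probability function of $Z_t/\beta$ is $Eg(x-U)-\mu(x)\le3g(x)$. Moreover, $\sum_xx^2g(x)\le Cm$ and $\sum_xe^{|x|/(2m)}g(x)\le C$. With the Cauchy--Schwarz inequality, these bounds prove (A.13) for $t$. The constants obtained do not depend on those of the preceding step. Next, by (A.13) and (A.15),
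\begin{align*}
E|Z_t-\beta\bar N_t-Z_{t+1}|
&\le P(A_t)(\beta m+E|Z_{t+1}|)+\beta E|V-\bar N_t|+d^{-1}E|\bar N_{t+1}Z_{t+1}|\\
&\le C\beta.
\end{align*}
Here we used $P(A_t)\le1/m$, $E|Z_{t+1}|\le Ck_{t+1}^2\le C\beta m$, $E|V-\bar N_t|\le CmP(H_t)$ and $d\ge k_{t+1}/2$. Summing over $t$ gives $\|Z_0-f\|_1\le C$.

\emph{The two laws.} Let $\zeta$ be independent of everything else, equal to each of $\pm k$ with probability $1/(2k)$, and zero otherwise. Put $Y=Z_0+\zeta$, and let $P$ be the law of $(X,Y)$. Obtain $P'$ by replacing $X_j$ with $1-X_j$ in layer $T$, leaving $Y$ unchanged.

We have $Y=f$ unless $\zeta\ne0$ or some $H_t$ occurs. Thus $P(Y\ne f|X)\le3/k<\tau_0$, and $Q_\tau(Y|X)=f$. By symmetry of $\zeta$, we have $1\le\|Y-f\|_1\le C$, so $\tau_0\le R_*\le C$. Also $R_0\le E|Y|\le C\sqrt{k_0}$, which gives $R_0/R_*\le k_0^2<\kappa$. The reflection preserves additivity and both risks. This proves (i).

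For $j$ in layer $t\ge1$, the response and the layers $0,\dots,t-2$ are functions of $(Z_{t-1},I(A_{t-1}))$ and of variables independent of $(X_j,Z_{t-1},I(A_{t-1}))$. By (A.16), $X_j$ is independent of the response and those layers jointly. Induction shows that $S_t$ is contained in layers $0,\dots,t-1$ for all $t\le T$. For $j$ in layer $T$, the variable $X_j$ is therefore uniform and independent of $(Y,X_{S_{t-1}})$ under both laws. For any other $j$, the reflection does not affect $(Y,X_{S_{t-1}},X_j)$. This proves (ii).

Under $P'$, the conditional quantile is $f'=f+k(N_T'-N_T)$, where $N_T'$ counts the covariates in layer $T$ with $X_j\ge1-1/k$. Since $P(N_T=1,N_T'=0)=(1-2/k)^{k-1}$, we have $\|f-f'\|_1\ge ck$. For any predictor $g(X)$ and large $k$,
\[
R_P(g)+R_{P'}(g)\ge\tau_0(\|f-f'\|_1-2C)\ge ck\ge c\Lambda_TR_*.
\]
This proves (iii). If $g$ depends only on $X_{S_T}$, its two risks are equal, which proves (iv). $\square$

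\head{Proof of Corollary 1.} The upper bounds follow from Theorem 2. For the lower bound, run a procedure under the two laws of Theorem 3. Suppose that its predictors up to $f^{(t-1)}$ are the same under both laws and depend only on $X_{S_{t-1}}$. By part (ii), it receives the same information in round $t$ and returns the same $f^{(t)}$. Each covariate outside $S_t$ has been independent of every residual so far. Hence $f^{(t)}$ depends only on $X_{S_t}$ if $t<T$. By induction the final predictors coincide, and part (iii) applies.

Let $x_0=\min(p,\kappa)$ and $x_{t+1}=\ell(x_t)$. Then $x_T\le\Lambda_T$, and
\[
\log(x_t^2)=2x_{t+1}\log x_{t+1}\le x_{t+1}^2.
\]
It follows that $\log^*(\Lambda_T^2)\ge\log^*x_0-T$. A guaranteed ratio of at most two forces $\Lambda_T\le2/c$, and hence $T\ge\log^*x_0-C$. $\square$

\head{Proof of Theorem 4.} Replace each covariate by its cell label. The labels are independent, so (A.5) applies. Define $\bar m_j$ from the labels, and put $\bar m_0=\int Q_u(Y)w(u)du$ and $d_j=\bar m_j-\bar m_0$. We keep the notation of the proof of Theorem 1.

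An empirical distribution function based on $m$ observations satisfies $P(\|\hat F-F\|_\infty>\gamma)\le2e^{-2m\gamma^2}$ (Massart, 1990). By the Chernoff bound, a cell has fewer than $n/(2K)$ observations with probability at most $e^{-n/(8K)}$. Hence, outside an event of probability $5pKe^{-n\gamma^2/K}=5\alpha/7$, all the empirical distribution functions used in the intervals have error at most $\gamma$. Their quantiles then satisfy
\[
Q_{u-2\gamma}\le\hat Q_{u-\gamma}\le Q_u\le\hat Q_{u+\gamma}\le Q_{u+2\gamma},\qquad 1/4\le u\le3/4.
\]
Each interval thus contains its target and has length at most $16\gamma(Q_{7/8}-Q_{1/8})$. Apply Lemma 2, with $a=1/8$, to $Y$ minus its median, and use Markov's inequality for $\hat I_0$. We obtain functions $v_j(X_j)\ge0$ such that
\begin{equation}
|\hat d_j|\le|d_j|,\qquad |\hat d_j-d_j|\le C\gamma(\sigma+v_j),\qquad \sum_jEv_j\le C\sigma.\tag{A.17}
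\end{equation}
Expectations from now on refer to a new observation.

Let $f$ involve the covariates in a set $S$ of size $s$, and let $\Theta=C(z\epsilon+z^{-z}\sigma)$ be the bound in (A.5). By independence and Jensen's inequality,
\[
\Big\|\sum_{j\in S}(d_j-f_j)\Big\|_\circ\le\Theta,\qquad
\Big\|\sum_{j\notin S}d_j\Big\|_\circ\le\Theta.
\]
For $j\in S$, split $\hat d_j-d_j$ into two functions of $X_j$, bounded by $C\gamma\sigma$ and $C\gamma v_j$. Use variances for the first parts and the triangle inequality for the second. This gives $\|\sum_{j\in S}(\hat d_j-d_j)\|_\circ\le C\gamma\sigma\sqrt s$.

For $j\notin S$, the variable $b_j$ is constant, so $\Var(a_j)=\Var(E_j\Delta)$. Also $Ed_j=\int\{W(Ea_j)-EW(a_j)\}dy$. Since $W'$ is $16$-Lipschitz, (A.1) gives
\[
\sum_{j\notin S}|Ed_j|\le8\int\sum_{j\notin S}\Var(E_j\Delta)\,dy\le8\epsilon.
\]
Let $\varepsilon_j$ be independent random signs. We use the following symmetrization and contraction inequalities (Ledoux and Talagrand, 1991). For independent integrable $V_j$,
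\[
\Big\|\sum V_j\Big\|_\circ\le2\Big\|\sum\varepsilon_jV_j\Big\|_1,\qquad
\Big\|\sum\varepsilon_j(V_j-EV_j)\Big\|_1\le2\Big\|\sum V_j\Big\|_\circ,
\]
and $E|\sum\varepsilon_jx_j|$ is nondecreasing in each $|x_j|$. With (A.17), they give
\[
\Big\|\sum_{j\notin S}\hat d_j\Big\|_\circ\le2\Big\|\sum_{j\notin S}\varepsilon_jd_j\Big\|_1\le4\Theta+16\epsilon.
\]
The residual $r=Y-\sum_j\hat d_j$ therefore satisfies
\[
\min_a\|r-a\|_1\le C(z\epsilon+z^{-z}\sigma+\gamma\sigma\sqrt s).
\]

Apply Massart's inequality to the second half of the sample. Except with probability $2e^{-n/8}\le2\alpha/7$, both $P(r\le\hat w_0)$ and $P(r\ge\hat w_0)$ are at least $1/4$. Then $|\hat w_0-a|\le4\|r-a\|_1$ for every $a$, so $R(\hat m)\le5\min_a\|r-a\|_1$. Neither exceptional event depends on $f$. Taking $z=\ell\{R_0/R(f)\}$ completes the proof. $\square$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

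Ando, T., Li, K.-C., 2014. A model-averaging approach for high-dimensional regression. Journal of the American Statistical Association, 109, 254--265.

Awasthi, P., Balcan, M. F., Long, P. M., 2017. The power of localization for efficiently learning linear separators with noise. Journal of the ACM, 63, Article 50.

Bennett, G., 1962. Probability inequalities for the sum of independent random variables. Journal of the American Statistical Association, 57, 33--45.

Bourgain, J., 1980. Walsh subspaces of $L^p$-product spaces. S\'eminaire d'Analyse Fonctionnelle 1979--1980, \'Ecole Polytechnique.

Chen, J., Li, D., Linton, O., Lu, Z., 2018. Semiparametric ultra-high dimensional model averaging of nonlinear dynamic time series. Journal of the American Statistical Association, 113, 919--932.

De Gooijer, J. G., Zerom, D., 2019. Semiparametric quantile averaging in the presence of high-dimensional predictors. International Journal of Forecasting, 35, 891--909.

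Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society B, 70, 849--911.

Guo, C., Zhang, W., 2022. Model averaging based semiparametric modelling for conditional quantile prediction. arXiv:2203.09816.

H\'ajek, J., 1968. Asymptotic normality of simple linear rank statistics under alternatives. Annals of Mathematical Statistics, 39, 325--346.

Hansen, B. E., 2007. Least squares model averaging. Econometrica, 75, 1175--1189.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics, 19, 293--325.

Johnson, W. B., Schechtman, G., 1989. Sums of independent random variables in rearrangement invariant function spaces. Annals of Probability, 17, 789--808.

Johnson, W. B., Schechtman, G., Zinn, J., 1985. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. Annals of Probability, 13, 234--253.

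Kalai, A. T., Klivans, A. R., Mansour, Y., Servedio, R. A., 2008. Agnostically learning halfspaces. SIAM Journal on Computing, 37, 1777--1805.

Kearns, M., Roth, A., Ryu, E., 2025. Networked information aggregation via machine learning. arXiv:2507.09683.

Kemperman, J. H. B., 1984. Least absolute value and median polish. In Inequalities in Statistics and Probability, IMS Lecture Notes--Monograph Series, 5, 84--103.

Kwapie\'n, S., 2010. On Hoeffding decomposition in $L_p$. Illinois Journal of Mathematics, 54, 1205--1211.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lee, Y. K., Mammen, E., Park, B. U., 2010. Backfitting and smooth backfitting for additive quantile models. Annals of Statistics, 38, 2857--2883.

Li, D., Linton, O., Lu, Z., 2015. A flexible semiparametric forecasting model for time series. Journal of Econometrics, 187, 345--357.

Lu, X., Su, L., 2015. Jackknife model averaging for quantile regressions. Journal of Econometrics, 188, 40--58.

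Mammen, E., Linton, O., Nielsen, J., 1999. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Annals of Statistics, 27, 1443--1490.

Massart, P., 1990. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. Annals of Probability, 18, 1269--1283.

Tu, J., Yang, H., Guo, C., 2018. Semiparametric model averaging for high dimensional conditional quantile prediction. arXiv:1809.01364.

Tukey, J. W., 1977. Exploratory Data Analysis. Addison-Wesley.

\endgroup
\end{document}
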